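\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\sign}{\mathbf{sign}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{\infty}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{A short proof and a correction of the sign theorem for absolute value equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:}
{\em
Consider the absolute value equation $z-S|z|=\hat c$ with a real square matrix $S$. A theorem of Radons lists four classes of matrices for which $z$ and $\hat c$ have the same sign wherever $|\hat c|$ is largest. We prove the first three cases at once, with unchanged hypotheses and conclusion, by comparing two rows of the equation. The argument needs no matrix inverse, no spectral theory and no induction.

The fourth case, tridiagonal $S$ with $\nrm S<1$, turns out to be false, even for symmetric $3\times3$ matrices. We show that it holds for symmetric tridiagonal $S$ with $\nrm S\le\frac35$, and that this bound is the best possible.
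}

\medskip
\noindent\textbf{Keywords} Absolute value equation; Signed Gaussian elimination; Irreducible matrix; Tridiagonal matrix

\medskip
\noindent\textbf{MSC 2020} 15A39, \ 65K05, \ 90C33

\section{Introduction and notation}

Throughout, $S=(s_{ij})$ is a real $n\times n$ matrix and $[n]\equiv\{1,\dots,n\}$. Moduli of vectors and matrices, and inequalities between them, are meant entry by entry. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the $i$-th unit vector, and
\[
r_i\equiv\sum_{j\ne i}|s_{ij}|,\qquad\text{so that}\qquad \nrm S=\max_{i\in[n]}\,(|s_{ii}|+r_i).
\]
The matrix $S$ is \textit{strictly diagonally dominant} if $r_i<|s_{ii}|$ for all $i$. It is \textit{reducible} if there is a nonempty proper subset $K$ of $[n]$ with $s_{kj}=0$ for all $k\in K$, $j\notin K$, and \textit{irreducible} otherwise. The function $\sign$ has the values $-1$, $0$ and $1$.

The \textit{absolute value equation} (AVE)
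\begin{equation}\label{AVE}
z-S|z|=\hat c,\qquad z,\hat c\in\mathbb R^n,
\end{equation}
goes back to Rohn's work on interval equations \cite{Roh89} and is closely tied to the linear complementarity problem \cite{MM06}. See \cite{HMH24} for a survey, and \cite{CX26} for a recent solver that covers all $S$ with $\nrm S<1$. Since \eqref{AVE} is linear once the signs of $z$ are known, one would like to read them off from $\hat c$. Following an outline in \cite[Sec.~7]{GBRS15}, Radons based his \textit{signed Gaussian elimination} (SGE) on a rule of this kind. His main theorem \cite[Thm.~3.1]{Rad16} asserts that $\sign(z_i)=\sign(\hat c_i)$ whenever $|\hat c_i|=\nrm{\hat c}$, under each of these conditions:
\begin{enumerate}
\item $\nrm S<\frac12$;
\item $\nrm S\le\frac12$ and $S$ is irreducible;
\item $\nrm S\le\frac23$ and $S$ is strictly diagonally dominant;
\item $\nrm S<1$ and $S$ is tridiagonal.
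\end{enumerate}

In \cite{Rad16}, cases 1 and 2 are derived from the strict diagonal dominance of $(I-S)^{-1}$. For case 2 this takes an analysis of the entry patterns of all powers in the Neumann series. Cases 3 and 4 are treated by induction on the dimension. Radons and Rump \cite[Sec.~3]{RR22} gave a second proof of 1 and 2, which combines the Neumann series with a case distinction on the spectral radius and Wielandt's theorem. For 3 they refer to \cite{Rad16}. They state 4 with the additional hypotheses that $|S|$ is symmetric and $n\ge2$. Neither version of 4 is correct:

\begin{proposition}\label{false}
The sign rule fails for a symmetric tridiagonal matrix of norm $\frac45$.
\end{proposition}
\begin{proof}
We have
\[
\begin{bmatrix}20\\5\\20\end{bmatrix}
-\frac25\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix}
\begin{bmatrix}20\\5\\20\end{bmatrix}
=\begin{bmatrix}10\\-11\\10\end{bmatrix}.
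\]
Here $z$ is positive, while the entry of $\hat c$ of largest modulus is negative.
\end{proof}

The inductions for 4 in \cite{Rad16,RR22} assume that the next-to-last entry of $z$ has maximal modulus. As the example shows, this cannot always be arranged while keeping $S$ tridiagonal.

In the second section we prove 1, 2 and 3 by a single elementary argument. A row in which $|z|$ is largest bounds $\nrm{\hat c}$ from below, and a row that violates the sign rule bounds it from above. Both estimates already occur in \cite{Rad16}. They appear in one branch of the induction for 3, and in Proposition~5.1 of that paper, which shows that a violation at norm $\frac12$ forces $z_i=0$. Radons also remarks that they give another proof of 1. Our contribution is that nothing else is needed: the induction for 3 can be dropped, and 2, so far the most laborious case, is just the case of equality. The way in which equality yields reducibility is familiar from Taussky's theorem on irreducibly diagonally dominant matrices \cite{Tau49}.

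A separate short argument in the same section proves a corrected form of 4, with the bound $\frac35$. We know of no earlier source for this result or for Proposition~\ref{false}. The third section draws the consequences for the SGE, and the fourth shows that none of the bounds can be raised. No result of the cited papers is used in our proofs.

\section{Main theorem}

We adopt the notation of \cite{Rad16}, but for sets of indices:
\[
C_{\max}\equiv\{i:|\hat c_i|=\nrm{\hat c}\},\qquad
\Sigma_{\ne}\equiv\{i:\sign(z_i)\ne\sign(\hat c_i)\}.
\]

\begin{theorem}\label{main}
Suppose that $z-S|z|=\hat c$. Each of the following conditions implies $C_{\max}\cap\Sigma_{\ne}=\emptyset$.
\begin{enumerate}
\item[$1.$] $\nrm S<\frac12$.
\item[$2.$] $\nrm S\le\frac12$ and $S$ is irreducible.
\item[$3.$] $\nrm S\le\frac23$ and $S$ is strictly diagonally dominant.
\item[$4'.$] $\nrm S\le\frac35$ and $|S|$ is symmetric and tridiagonal.
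\end{enumerate}
\end{theorem}

\subsection{Proof of 1, 2 and 3}\label{three}

Put $\xi\equiv\nrm S<1$ and suppose that $i\in C_{\max}\cap\Sigma_{\ne}$. Then $z\ne\mathbf 0$, since $z=\mathbf 0$ implies $\hat c=\mathbf 0$. Scale $z$ and $\hat c$ by a positive factor so that $\nrm z=1$, and let $K\equiv\{k:|z_k|=1\}$. For every $k\in K$, row $k$ of \eqref{AVE} gives
\begin{equation}\label{lower}
|\hat c_i|\ \ge\ |\hat c_k|\ \ge\ 1-\sum_j|s_{kj}||z_j|\ \ge\ 1-\xi.
\end{equation}
As $z_i\hat c_i\le0$, row $i$ gives $|z_i|+|\hat c_i|=|z_i-\hat c_i|\le|s_{ii}||z_i|+r_i$, so
\begin{equation}\label{upper}
|\hat c_i|\ \le\ r_i-(1-|s_{ii}|)|z_i|\ \le\ r_i.
\end{equation}
Hence $1-\xi\le r_i$. This is impossible under 1, where $r_i<\frac12<1-\xi$, and under 3, where $r_i<\frac\xi2\le\frac13\le1-\xi$.

Under 2 we have $r_i\le\frac12\le1-\xi$, so equality holds throughout \eqref{lower} and \eqref{upper}. In \eqref{upper} this means $z_i=0$, so the nonempty set $K$ does not contain $i$. In \eqref{lower} it means $\sum_j|s_{kj}||z_j|=\xi\ge\sum_j|s_{kj}|$, so $s_{kj}=0$ for all $k\in K$ and $j\notin K$. Thus $S$ is reducible, a contradiction. \qed

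\subsection{Proof of $4'$}

Suppose again that $i\in C_{\max}\cap\Sigma_{\ne}$. Estimate \eqref{lower} holds as before and shows that $\hat c\ne\mathbf 0$. This time we scale so that $\nrm{\hat c}=1$. Let $A=(a_{jk})$ be obtained from $|S|$ by increasing the diagonal entries until every row sum equals $\frac35$. Since $A$ is symmetric with $\nrm A<1$, the matrix $I-A$ is positive definite. Its inverse $B=(b_{jk})=\sum_{m\ge0}A^m$ is nonnegative and has row sums $\frac52$.

From \eqref{AVE} we get $|z|\le\mathbf 1+A|z|$, and in row $i$ even $|z_i|+1=|z_i-\hat c_i|\le(A|z|)_i$. Together,
\[
(I-A)|z|\ \le\ \mathbf 1-2e_i.
\]
Multiplying by the $i$-th row of $B$ gives $0\le|z_i|\le\frac52-2b_{ii}$. Hence $b_{ii}\le\frac54$.

We contradict this with the standard variational lower bound for a diagonal entry of an inverse. Define $w\in\mathbb R^n$ by $w_j\equiv3^{-|j-i|}$, so that
\[
w^Tw\ <\ 1+2\sum_{m\ge1}9^{-m}\ =\ \tfrac54.
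\]
If $a_{jk}\ne0$, then $w_j/w_k\in\{\frac13,1,3\}$ and therefore $w_jw_k\ge\frac3{10}(w_j^2+w_k^2)$. All row and column sums of $A$ are $\frac35$, so
\[
w^T(I-A)w\ \le\ w^Tw-\tfrac3{10}\sum_{j,k}a_{jk}(w_j^2+w_k^2)\ =\ \tfrac{16}{25}\,w^Tw\ <\ \tfrac45.
\]
The Cauchy--Schwarz inequality for $Be_i$ and $w$, in the inner product defined by $I-A$, now yields the contradiction
\[
1\ =\ w_i^2\ \le\ b_{ii}\cdot w^T(I-A)w\ <\ \tfrac54\cdot\tfrac45\ =\ 1.
\]
This proves Theorem~\ref{main}. \qed

\medskip
The lemma on which both earlier proofs of case 2 rest (Lemma~3.2 in \cite{Rad16} and in \cite{RR22}) is now a consequence of the theorem.

\begin{corollary}
Under each condition of Theorem~\ref{main}, the matrix $M\equiv(I-S)^{-1}$ satisfies $m_{ii}>\sum_{j\ne i}|m_{ij}|$ for all $i\in[n]$.
\end{corollary}
\begin{proof}
Let $\hat c_i\equiv1$, $\hat c_j\equiv-\sign(m_{ij})$ for $j\ne i$, and $z\equiv M\hat c$. Write $z=\Sigma|z|$, where $\Sigma$ is diagonal with diagonal entries $\pm1$. Then $z-S\Sigma|z|=\hat c$. The conditions depend only on $|S|=|S\Sigma|$, so the theorem gives $0<z_i=m_{ii}-\sum_{j\ne i}|m_{ij}|$.
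\end{proof}

\section{Signed Gaussian elimination}

For $\nrm S<1$ the map $z\mapsto\hat c+S|z|$ is a contraction, so \eqref{AVE} has exactly one solution. The SGE picks an index $i\in C_{\max}$ and replaces $|z_i|$ by $\sigma z_i$, where $\sigma=-1$ if $\hat c_i<0$ and $\sigma=1$ otherwise. It eliminates $z_i$ by means of row $i$, treats the smaller AVE in the same way, and ends with a backward substitution.

In the example of Proposition~\ref{false} its first choice of sign is wrong. The correctness results \cite[Prop.~4.5]{Rad16} and \cite[Thm.~4.1]{RR22} must therefore be amended as well. The recursion used there gives the following.

\begin{proposition}
The SGE solves \eqref{AVE} if $\nrm S\le\frac12$, or if $S$ satisfies $3$ or $4'$.
\end{proposition}
\begin{proof}
The solution satisfies $|z_i|=\sigma z_i$. Under 3 and $4'$ this follows from Theorem~\ref{main}. For $\nrm S\le\frac12$ we saw in Section~\ref{three}, without using irreducibility, that different signs force $z_i=0$. The other entries of $z$ therefore solve the reduced AVE, whose matrix has the entries
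\[
\bar s_{jk}=s_{jk}+\frac{\sigma s_{ji}s_{ik}}{1-\sigma s_{ii}}\qquad(j,k\ne i).
\]
Row $j$ loses the entry $s_{ji}$. Since $r_i<1-|s_{ii}|$, the moduli of the changes to its other entries add up to at most $|s_{ji}|$. So the norm does not grow, and strict diagonal dominance is preserved.

Under $4'$, the only off-diagonal entries that can change are the zeros at $(i-1,i+1)$ and $(i+1,i-1)$. They receive values of equal modulus, and $i-1$ and $i+1$ are neighbors in the inherited order of the indices. So $4'$ is preserved too, and the claim follows by induction on $n$.
\end{proof}

\section{Sharpness of the bounds}

We first show that $\frac35$ is the largest bound that works for symmetric tridiagonal matrices of all dimensions.

\begin{proposition}
For every $\xi\in(\frac35,1)$ there are a symmetric tridiagonal matrix $S$ with $\nrm S=\xi$ and a positive vector $z$ such that $\hat c\equiv z-S|z|$ has a unique entry of largest modulus, and this entry is negative.
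\end{proposition}
\begin{proof}
Use the indices $-N,\dots,N$, where $N\ge1$. Let $S$ have the entry $\frac\xi2$ on the subdiagonal, on the superdiagonal and at both ends of the diagonal, and zeros elsewhere. All its row sums are $\xi$. Put $z_j\equiv1+\epsilon-3^{-|j|}$. For $\epsilon=0$ we obtain
\[
\hat c_j=\begin{cases}
-\frac23\xi, & j=0,\\[2pt]
1-\xi+(\frac53\xi-1)\,3^{-|j|}, & 0<|j|<N,\\[2pt]
1-\xi+(2\xi-1)\,3^{-N}, & |j|=N.
\end{cases}
\]
The first value is less than $-\frac25$. The second is positive and at most $\frac23-\frac49\xi<\frac25$. The third lies in $(0,\frac25)$ for large $N$, because $1-\xi<\frac25$. For such an $N$ and small $\epsilon>0$ we still have $\hat c_0<-\frac25$ and $|\hat c_j|<\frac25$ for $j\ne0$, and $z$ is positive.
\end{proof}

The other bounds are settled by one variant of the examples in \cite[Sec.~5]{Rad16}. As $2\times2$ matrices are tridiagonal, it also shows that without symmetry no bound above $\frac12$ is possible in case 4.

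\begin{proposition}
For every $\xi\in(\frac12,1)$ the sign rule fails for some irreducible $2\times2$ matrix of norm $\xi$. If $\xi>\frac23$, the matrix can be chosen strictly diagonally dominant.
\end{proposition}
\begin{proof}
Choose $r$ with $1-\xi<r<\xi$, and with $r<\frac\xi2$ if $\xi>\frac23$. Let
\[
S\equiv\begin{bmatrix}\xi-r&r\\ \epsilon&\xi-\epsilon\end{bmatrix}
\qquad\text{and}\qquad
z\equiv\begin{bmatrix}\epsilon\\1\end{bmatrix}.
\]
As $\epsilon\to0$, the vector $\hat c\equiv z-S|z|$ tends to $(-r,\,1-\xi)^T$. So for small $\epsilon>0$ the matrix $S$ has the stated properties, $C_{\max}=\{1\}$, and $\hat c_1<0<z_1$.
\end{proof}

\end{document}
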